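# The Convergence Rates of Simplicial Duality Bounds in Linear Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

We ask how many simplices the Lagrangian duality bound of Zhou and Cao needs to certify, within $\varepsilon$, the minimum of a given sum of $p$ products of affine functions over a polytope. For every instance, however degenerate, the answer is $\varepsilon^{-\alpha}$ up to a power of $\log(1/\varepsilon)$, where $\alpha\in\{0,\frac12,1,\dots,p\}$ is given by a rank formula. A polyhedral branch and bound algorithm attains this exponent. Under a spanning condition at the minimizers, and for $\alpha>0$, the exact order is $\varepsilon^{-\alpha}\log^\mu(1/\varepsilon)$, and shape-regular bisection attains it. The possible values of $\mu$ are precisely the integers from $0$ to $\min\{\alpha,p-\alpha\}$. Whenever the optimal value is positive, shape-regular bisection needs only $O(\varepsilon^{1-p}\log(1/\varepsilon))$ iterations, which is sharp for $p\geqslant2$.

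## 1. Introduction

*1.1. Problem and Applications.* We study the problem

$$
(\mathrm{LMP})\quad v=\min_{x\in X}h(x),\qquad h(x)=\sum_{i=1}^p(c_i^Tx+c_{i0})(d_i^Tx+d_{i0})=\langle Cx+c_0,Dx+d_0\rangle, \tag{1}
$$

where $X=\{x\in\mathbb R^n\mid Ax\leqslant b,\ x\geqslant0\}$ is nonempty and bounded. The columns of $C$ are denoted by $c^1,\dots,c^n\in\mathbb R^p$. The problem is NP-hard [1], and it contains quadratic and bilinear programming over polytopes. For applications and computational comparisons, see [2, 3].

Zhou and Cao [2], adapting Benson's method for sums of ratios [4], bisect simplices in the space of $y=Dx+d_0$. On each simplex they obtain a lower bound by Lagrangian duality, and they prove convergence without a rate. Our question is this: *which rates can their bound have, and what decides the rate of a given instance?*

*1.2. Purpose and Content.* Earlier work is of three kinds. The reduction of duality gaps by partitioning is studied qualitatively in [5]. Analyses of the cluster problem [6–8] estimate the number of boxes near a minimizer from the convergence order of the bound and from growth conditions. For Lipschitz black-box optimization, the work is bounded by packing numbers of near-optimal sets [9], and Bachoc, Cesari, and Gerchinovitz [10] prove a nearly matching lower bound for each instance.

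At an isolated nondegenerate minimizer, cluster analysis already suggests a half-integer exponent. We make no such assumption. The optimal set may be a union of polytopes of different dimensions, and the near-optimal set may involve a continuum of scales. Moreover, the bound of [2] can be accurate on long thin simplices, so black-box lower bounds do not apply. We prove the following.

1. Every instance has a half-integer exponent $\alpha$, valid up to logarithms over all choices of simplices. An algorithm that does not know $\alpha$ attains it (Theorems 8 and 9).
2. For spanning instances (Definition 4) with $\alpha>0$, we find the exact power of the logarithm and list all rates that occur (Theorems 11 and 12). For $p=2$ they are $\varepsilon^{-1/2}$, $\varepsilon^{-1}$, $\varepsilon^{-1}\log(1/\varepsilon)$, $\varepsilon^{-3/2}$, and $\varepsilon^{-2}$.
3. For shape-regular bisection, the worst rate depends on the sign of $v$. The usual first-order estimate $\varepsilon^{-p}$ can be attained only if $v=0$ (Corollary 13).

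The lower bounds concern this duality bound. Other relaxations have other guarantees; see, for example, [11].

Section 2 defines the exponents and develops the geometric tools. Section 3 gives the algorithms, and Section 4 establishes the rates. Examples and conclusions follow in Sections 5 and 6.

Throughout, $\lesssim$, $\gtrsim$, and $\asymp$ refer to small $\varepsilon>0$. Their constants may depend on the instance, the initial simplex, and the bisection rule.

## 2. Preliminaries

*2.1. Equivalent Problem.* Fix a $p$-simplex $S^0\supseteq DX+d_0$, and put

$$
\begin{aligned}
W^{=}&=\{(x,y)\mid x\in X,\ y=Dx+d_0\},\\
W^{\leqslant}&=\{(x,y)\mid x\in X,\ y\in S^0,\ Dx+d_0\leqslant y\}.
\end{aligned}
$$

We take $W=W^=$. If $Cx+c_0\geqslant0$ on $X$, we also allow $W=W^\leqslant$. For $w=(x,y)$, write

$$
\pi w=y,\qquad H(w)=\langle Cx+c_0,y\rangle,\qquad f(w)=H(w)-v .
$$

In both cases $H(w)\geqslant h(x)$ on $W$ and $\min_Wf=0$.

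*Remark 1.* The set $W^\leqslant$ is used in [2] without a sign condition on the first factors, but some condition is needed. For $h=(-1)(x+1)+2(x+1)$ on $[0,1]$ we have $v=1$, whereas $H=0$ at $x=0$, $y=(2,1)$. Using $W^=$ amounts to leaving the multipliers $\theta$ of [2] free in sign.

*2.2. Duality Bound.* Written in the form (19) of [2], the bound on a simplex $S$ is the linear program

$$
\mathrm{LB}(S)=\min\Big\{\sum_{k=1}^n x_k\min_{s\in S}\langle c^k,s\rangle+\langle c_0,y\rangle\ \Big|\ (x,y)\in W,\ y\in S\Big\}, \tag{2}
$$

with $\min\emptyset=+\infty$.

*Definition 2.* Let $N(\varepsilon)$ be the least number of $p$-simplices that cover $\pi W$ and each satisfy $\mathrm{LB}(S)\geqslant v-\varepsilon$. A point $m\in\mathbb R^n$ *serves* $w=(x,y)\in W$ if

$$
x_k\,|\langle c^k,y\rangle-m_k|\leqslant f(w)+\varepsilon,\qquad k=1,\dots,n. \tag{3}
$$

Let $\nu(\varepsilon)$ be the least number of points needed to serve all of $W$.

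**Lemma 3.** *One has $\nu(\varepsilon)\leqslant N(\varepsilon)$.*

*Proof.* For a simplex $S$ of the cover, put $m_k=\min_{s\in S}\langle c^k,s\rangle$. If $w\in W$ and $y\in S$, then (2) gives $\sum_kx_k(\langle c^k,y\rangle-m_k)\leqslant f(w)+\varepsilon$. Every summand is nonnegative. □

*2.3. Optimal Pieces and Exponents.* Define the symmetric biaffine function

$$
\beta(w,w')=\tfrac12\langle Cx+c_0,y'\rangle+\tfrac12\langle Cx'+c_0,y\rangle-v .
$$

Whenever $\sum_it_i=1$,

$$
f\Big(\sum_it_iP_i\Big)=\sum_{i,j}t_it_j\,\beta(P_i,P_j). \tag{4}
$$

An *optimal piece* is a nonempty convex set $Z\subseteq W$ on which $f=0$. For $z\in Z$ and $w\in W$ we have $2\beta(z,w)=\nabla f(z)^T(w-z)\geqslant0$. Hence

$$
F(Z)=\{w\in W\mid\beta(z,w)=0\text{ for all }z\in Z\}
$$

is a face of $W$. It contains $Z$ by (4), and it shrinks as $Z$ grows.

For convex sets $U,V\subseteq W$, let $\operatorname{supp}U$ be the set of $k$ such that $x_k>0$ somewhere on $U$, and put

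$$
r(U,V)=\dim\big\{(\langle c^k,y\rangle)_{k\in\operatorname{supp}U}\ \big|\ (x,y)\in V\big\}.
$$

*Definition 4.* With maxima taken over all optimal pieces, put

$$
\alpha=\tfrac12\max_Z\big[r(Z,F(Z))+r(F(Z),Z)\big],\qquad
\bar\alpha=\tfrac12\max_Z\big[\dim\pi Z+\dim\pi F(Z)\big]. \tag{5}
$$

Let $\mu$ be the largest integer for which there are optimal pieces $Z_0\subset\dots\subset Z_\mu$, all attaining $\bar\alpha$, with $\dim\pi Z_j$ strictly increasing. The instance is *spanning* if $\{c^k\mid x_k>0\}$ spans $\mathbb R^p$ at every minimizer $x$.

Clearly $\alpha\leqslant\bar\alpha\leqslant p$, and $\alpha=\bar\alpha$ for spanning instances.

**Proposition 5.** *One has $\mu\leqslant\min\{\bar\alpha,p-\bar\alpha\}$. If $v\neq0$, then $\bar\alpha\leqslant p-\frac12$. If $v>0$, then $\bar\alpha\leqslant p-1$.*

*Proof.* A piece $Z$ attaining $\bar\alpha$ satisfies $\max\{0,2\bar\alpha-p\}\leqslant\dim\pi Z\leqslant\bar\alpha$. This proves the first claim.

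Suppose that $\bar\alpha\geqslant p-\frac12$. Then $\dim\pi F(Z)=p$ and $\dim\pi Z\geqslant p-1$. Choose $P_1,\dots,P_p\in Z$ and $P_0\in F(Z)$ with affinely independent projections, taking $P_0\in Z$ if $\bar\alpha=p$. Some affine combination $w=\sum t_iP_i$ has $\pi w=0$, and so $H(w)=0$. By (4), $-v=t_0^2f(P_0)$. Thus $v\leqslant0$, with equality if $\bar\alpha=p$. □

*2.4. Simplicial Decomposition.* Call a simplex $\Delta\subseteq W$ *good* if $\beta\geqslant0$ on $\Delta\times\Delta$. This is the criterion used for copositivity in [12]. The next lemma comes from the elimination step of Andersson, Chang, and Elfving [13] (see also [14]). We use it as a tool and claim no novelty for it.

**Lemma 6.** *Every polytope in $W$ is a finite union of good simplices.*

*Proof.* By homogenizing and triangulating, it suffices to prove the following. If a symmetric bilinear form $\beta$ satisfies $\beta(u,u)\geqslant0$ on a pointed polyhedral cone $K$, then $K$ is a finite union of polyhedral cones $L$ with $\beta\geqslant0$ on $L\times L$. Call such cones good.

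We use induction on $\dim K$, dimension $0$ being trivial. We may assume that $K$ is simplicial, so $K=\mathbb R_+e+K_0$ for a facet $K_0$. Let $K_0^+$ and $K_0^-$ be the parts of $K_0$ where $\beta(e,\cdot)\geqslant0$ and $\beta(e,\cdot)\leqslant0$, respectively.

By induction, $K_0^+$ is a finite union of good cones $L$, and each $\mathbb R_+e+L$ is good. If $\beta(e,e)=0$, then $\beta(se+u,se+u)\geqslant0$ for large $s$ forces $K_0^+=K_0$, and we are done.

Otherwise put

$$
\beta'(u,u')=\beta(u,u')-\frac{\beta(e,u)\beta(e,u')}{\beta(e,e)} .
$$

For $u\in K_0^-$, the vector $\tilde u=u-\beta(e,u)e/\beta(e,e)$ lies in $K$, so $\beta'(u,u)=\beta(\tilde u,\tilde u)\geqslant0$. By induction, $K_0^-$ is a finite union of cones $L$ that are good for $\beta'$. Since $\beta'(e,\cdot)=0$, each $\mathbb R_+e+L$ is good for $\beta'$. Split it according to the sign of $\beta(e,\cdot)$. On each part $\beta\geqslant\beta'\geqslant0$. □

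The following lemma converts arbitrary scales into optimal pieces. It is a form of the threshold rounding associated with the half-integrality of fractional vertex covers [15].

Let $\Delta$ be good, with vertices $P_0,\dots,P_d$, and let $q\geqslant0$ be an integer. Call $\ell\in\{0,\dots,2q\}^{d+1}$ *admissible* if $\ell_0=0$ and $\ell_i+\ell_j\geqslant2q$ whenever $\beta(P_i,P_j)>0$, including when $i=j$. Put

$$
\Delta_\ell=\Big\{\sum t_iP_i\in\Delta\ \Big|\ t_i\leqslant2^{-\ell_i}\text{ for all }i\Big\}.
$$

**Lemma 7.**

*(i) For $0<\eta\leqslant2+2\max_Wf$ there is $q\geqslant0$, with $4^{-q}\asymp\eta$, such that every $w=\sum t_iP_i\in\Delta$ with $t_0=\max_it_i$ and $f(w)\leqslant\eta$ lies in $\Delta_\ell$ for some admissible $\ell$.*

*(ii) For admissible $\ell$ and $s=1,\dots,q$, put*

$$
Z_s=\operatorname{conv}\{P_i\mid\ell_i<s\},\qquad F_s=\operatorname{conv}\{P_i\mid\ell_i\leqslant2q-s\}.
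$$

*Then $Z_s$ is an optimal piece, $P_0\in Z_s\subseteq F_s\subseteq F(Z_s)$, and*

$$
\ell_i=\#\{s\mid P_i\notin Z_s\}+\#\{s\mid P_i\notin F_s\}. \tag{6}
$$

*Proof.* (i) Choose $\kappa>0$ such that every positive $\beta(P_i,P_j)$ is at least $(d+2)^2\kappa$. Put $q=\max\{0,\lfloor\log_4(\kappa/\eta)\rfloor\}$. If $q=0$, take $\ell=0$.

Otherwise $\eta\leqslant\kappa4^{-q}$. Take $\ell_0=0$ and $\ell_i=\min\{2q,\lfloor\log_2(1/t_i)\rfloor\}$ for $i\geqslant1$, with $\ell_i=2q$ if $t_i=0$. Whenever $\ell_i<2q$, we have $t_i\geqslant2^{-\ell_i}/(d+2)$. So if $\ell_i+\ell_j<2q$ and $\beta(P_i,P_j)>0$, then (4) gives $f(w)>\kappa4^{-q}\geqslant\eta$, a contradiction.

(ii) If $P_i\in Z_s$ and $P_j\in F_s$, then $\ell_i+\ell_j<2q$, so $\beta(P_i,P_j)=0$. Since $Z_s\subseteq F_s$, the first assertions follow. The two terms in (6) equal $\min\{\ell_i,q\}$ and $\max\{\ell_i-q,0\}$. □

## 3. Global Optimizing Algorithms

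*3.1. Simplicial Branching.* *Algorithm A* is the method of [2], with the bisection rule left open. Starting from $S^0$, it selects a leaf $S$ with least $\mathrm{LB}(S)$. It stops if $\mathrm{UB}-\mathrm{LB}(S)\leqslant\varepsilon$, and otherwise bisects $S$ at the midpoint of an edge. Here $\mathrm{UB}$ is the least value of $h$ at the solutions of (2) found so far. Deleted simplices would never be selected, so we count them as leaves.

Let $T_A(\varepsilon)$ be the number of iterations, which equals the final number of leaves. These leaves all have $\mathrm{LB}\geqslant v-\varepsilon$, so $N(\varepsilon)\leqslant T_A(\varepsilon)$.

The rule is *shape-regular* if $\operatorname{vol}S\gtrsim(\operatorname{diam}S)^p$ for all generated simplices. Longest-edge bisection, which is used in [2], is shape-regular for $p=2$ [16] but can degenerate in higher dimensions [17, 18]. Maubach's rule [19], transferred affinely to $S^0$, is shape-regular for every $p$.

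*3.2. Polyhedral Branching and Bounds.* Shape-regular bisection can miss the exponent $\alpha$ (Example 17), so we give a second algorithm.

Let $J_k=\{\langle c^k,y\rangle\mid y\in S^0\}$. A *node* is a box $I=I_1\times\dots\times I_n$, where $I_k$ is obtained from $J_k$ by repeated halving. Its *cell* is $P(I)=\{y\in S^0\mid C^Ty\in I\}$. A point $w\in W$ is *feasible for $I$* if $y\in P(I)$. Put

$$
\Gamma(I,w)=\sum_kx_k|I_k|,\qquad
L_I(w)=\sum_kx_k(\min I_k-|I_k|)+\langle c_0,y\rangle .
$$

For feasible $w$,

$$
H(w)-2\Gamma(I,w)\leqslant L_I(w)\leqslant H(w)-\Gamma(I,w). \tag{7}
$$

Let $\mathrm{LB}'(I)$ be the minimum of $L_I$ over feasible points. This is again a linear program. Subtracting $|I_k|$ weakens the bound, but it yields the right-hand inequality in (7), which prevents wasteful branching.

*3.3. Branch and Bound Algorithm.* *Algorithm B* branches on the largest error term, an idea that goes back to [20].

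*Step 1 (Initialization).* Start with the single leaf $J_1\times\dots\times J_n$.

*Step 2 (Selection).* Choose a leaf $I$ with least $\mathrm{LB}'(I)$, and a minimizer $w=(x,y)$ of its linear program.

*Step 3 (Termination).* If $2\Gamma(I,w)\leqslant\varepsilon$, return $x$.

*Step 4 (Branching).* Halve an interval $I_k$ for which $x_k|I_k|$ is largest. Replace $I$ by those of the two resulting nodes whose cells have nonempty interior. Go to Step 2.

Let $T_B(\varepsilon)$ be the number of iterations. Put $\Lambda=\max_k\max_{x\in X}x_k|J_k|$ and $\sigma=\lceil\log_2(2+2n\Lambda/\varepsilon)\rceil$.

**Theorem 8.** *For every instance and every $\varepsilon>0$, Algorithm B returns $x\in X$ with $h(x)\leqslant v+\varepsilon$, and*

$$
T_B(\varepsilon)\leqslant1+n\sigma(54n^3\sigma)^p\,\nu(\varepsilon). \tag{8}
$$

*Moreover, $N(\varepsilon)\lesssim T_B(\varepsilon)$.*

*Proof.* An interval is halved only if $x_k|I_k|>\varepsilon/(2n)$. Along any path, each coordinate is therefore halved at most $\sigma$ times, and the algorithm stops.

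The leaf cells always cover $S^0$, so a selected leaf has $\mathrm{LB}'(I)\leqslant v$. At termination, (7) gives $h(x)\leqslant\mathrm{LB}'(I)+\varepsilon$. Thus $h(x)\leqslant v+\varepsilon$, and all leaves have $\mathrm{LB}'\geqslant v-\varepsilon$. Each cell has at most $2n+p+1$ facets, so it can be triangulated into a bounded number of simplices $S$. Each of them has $\mathrm{LB}(S)\geqslant\mathrm{LB}'(I)$. Hence $N\lesssim T_B$.

To prove (8), fix a set $\mathcal M$ of $\nu(\varepsilon)$ points serving $W$. We assign each split node to a nearby point of $\mathcal M$ and then count the nodes assigned to one point.

Suppose that $I$ is split, with minimizer $w$ and $\Gamma=\Gamma(I,w)$. Then (7) gives

$$
f(w)\leqslant2\Gamma,\qquad\Gamma(I,w')\leqslant f(w')+2\Gamma\quad\text{for all }w'\text{ feasible for }I. \tag{9}
$$

The second inequality holds because $H(w')-\Gamma(I,w')\geqslant L_I(w')\geqslant L_I(w)\geqslant v-2\Gamma$.

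Fix a split node $I$. Let $K$ be the set of coordinates halved on the path from the root up to and including the split of $I$. For $k\in K$, let $I^k$ be the last node on this path at which coordinate $k$ is halved. Denote its minimizer by $w^k=(x^k,y^k)$, and put $\Gamma_k=\Gamma(I^k,w^k)$ and $\delta_k=|I^k_k|$. Then $\Gamma_k>\varepsilon/2$ and $x^k_k\delta_k\geqslant\Gamma_k/n$. For all $j,k\in K$,

$$
\sum_ix^j_i\,|\langle c^i,y^j-y^k\rangle|\leqslant2(\Gamma_j+\Gamma_k). \tag{10}
$$

Indeed, both points are feasible for the earlier of $I^j$ and $I^k$. If this is $I^j$, the sum is at most $\Gamma_j$. Otherwise it is at most $\Gamma(I^k,w^j)$, and (9) applies.

Put

$$
\eta=\Big(\sum_{k\in K}\Gamma_k^{-1}\Big)^{-1}>\frac{\varepsilon}{2n},\qquad\lambda_k=\frac{\eta}{\Gamma_k},\qquad\bar w=(\bar x,\bar y)=\sum_{k\in K}\lambda_kw^k\in W.
$$

By (9) and (10),

$$
f(\bar w)=\sum_j\lambda_jf(w^j)+\sum_{j,k}\lambda_j\lambda_k\langle Cx^j,y^k-y^j\rangle\leqslant2n\eta+4n\eta .
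$$

For $j\in K$ we also have $\bar x_j\geqslant\lambda_jx^j_j\geqslant\eta/(n\delta_j)$ and

$$
|\langle c^j,\bar y-y^j\rangle|\leqslant\sum_k\lambda_k\frac{2(\Gamma_j+\Gamma_k)}{x_j^j}\leqslant2n\delta_j\Big(1+\frac{n\eta}{\Gamma_j}\Big)\leqslant4n^2\delta_j .
$$

Assign $I$ to a point $m\in\mathcal M$ that serves $\bar w$. Since $f(\bar w)+\varepsilon\leqslant8n\eta$, inequality (3) gives $|\langle c^j,\bar y\rangle-m_j|\leqslant8n^2\delta_j$. Therefore

$$
\operatorname{dist}(m_j,I^j_j)\leqslant12n^2|I^j_j|,\qquad j\in K. \tag{11}
$$

Now fix $m$. For each $j$ with $c^j\ne0$ and each of the $\sigma$ possible lengths, at most $24n^2+2$ consecutive intervals satisfy (11). Their endpoints and midpoints $t$ define at most $53n^3\sigma$ hyperplanes $\langle c^j,y\rangle=t$ in all. These cut the interior of $S^0$ into at most $(54n^3\sigma)^p$ open regions.

If $I$ is assigned to $m$, then $I_j$ is $I^j_j$ or one of its halves for $j\in K$, and $I_j=J_j$ otherwise. Hence $P(I)$ contains one of the regions. Nodes whose cells contain the same region lie on one path, and a path has at most $n\sigma$ split nodes. This proves (8). □

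## 4. Convergence Rates

We first determine the exponent of an arbitrary instance.

**Theorem 9.** *For every instance,*

$$
\varepsilon^{-\alpha}\lesssim N(\varepsilon)\lesssim T_B(\varepsilon)\lesssim\varepsilon^{-\alpha}\log^{\,n+2p+2}(1/\varepsilon).
$$

*Proof.* By Lemma 3 and Theorem 8, it suffices to show that

$$
\varepsilon^{-\alpha}\lesssim\nu(\varepsilon)\lesssim\varepsilon^{-\alpha}\log^{n+p+1}(1/\varepsilon). \tag{12}
$$

*Lower bound.* Let $Z$ attain $\alpha$, and put $F=F(Z)$. Let $U_Z\subseteq U_F$ be the direction spaces of $Z$ and $F$. Define linear maps

$$
R_Zw=(\langle c^k,y\rangle)_{k\in\operatorname{supp}Z},\qquad R_Fw=(\langle c^k,y\rangle)_{k\in\operatorname{supp}F},
$$

and put $r_0=\dim R_ZU_Z$. Since $\ker R_F\subseteq\ker R_Z$, the space $R_F(U_Z\cap\ker R_Z)$ has dimension $r(F,Z)-r_0$. We can therefore choose subspaces

$$
E\subseteq U_Z,\qquad E'\subseteq U_F,\qquad E''\subseteq U_Z\cap\ker R_Z
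$$

of dimensions $r_0$, $r(Z,F)-r_0$, and $r(F,Z)-r_0$, such that $R_Z$ is injective on $E\oplus E'$ and $R_F$ is injective on $E''$.

Take $z$ and $e$ in the relative interiors of $Z$ and $F$. For $(\xi,\xi',\xi'')$ in a small fixed ball about $0$ in $E\times E'\times E''$, put

$$
w=(1-\sqrt\varepsilon)(z+\xi+\xi'')+\sqrt\varepsilon\,(e+\xi')\in W.
$$

By (4), $f(w)=\varepsilon f(e+\xi')\lesssim\varepsilon$. Also $x_k\gtrsim1$ for $k\in\operatorname{supp}Z$, and $x_k\gtrsim\sqrt\varepsilon$ for $k\in\operatorname{supp}F$.

If one point $m$ serves two such points, their $R_Z$-images differ by $O(\varepsilon)$ and their $R_F$-images by $O(\sqrt\varepsilon)$. By the first fact, their parameters $\xi$ differ by $O(\varepsilon)$ and their parameters $\xi'$ by $O(\sqrt\varepsilon)$. By the second, their parameters $\xi''$ then differ by $O(\sqrt\varepsilon)$. So $m$ serves a parameter set of volume

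$$
O\big(\varepsilon^{\dim E+(\dim E'+\dim E'')/2}\big)=O(\varepsilon^\alpha).
$$

Hence $\nu(\varepsilon)\gtrsim\varepsilon^{-\alpha}$.

*Upper bound.* Cover $W$ by finitely many good simplices, and consider every choice of the vertex $P_0$ in each. Divide $W$ into $O(\log(1/\varepsilon))$ layers $\eta/2\leqslant f+\varepsilon<\eta$, with $\eta=2\varepsilon,4\varepsilon,\dots$. By Lemma 7, each layer is covered by $O(\log^{n+p}(1/\varepsilon))$ sets $\Delta_\ell$ with $4^{-q}\asymp\eta$. It remains to serve the part of a layer in one $\Delta_\ell$ with $O(4^{q\alpha})$ points.

For $k\in\operatorname{supp}\Delta$, let $i(k)$ minimize $\ell_i$ among the vertices $P_i$ at which $x_k>0$. Then $x_k\lesssim2^{-\ell_{i(k)}}$ on $\Delta_\ell$. Define the matrix

$$
G_{ki}=2^{2q-\ell_{i(k)}-\ell_i}\langle c^k,\pi P_i-\pi P_0\rangle,\qquad k\in\operatorname{supp}\Delta,\quad1\leqslant i\leqslant d .
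$$

In the coordinates $u_i=2^{\ell_i}t_i\in[0,1]$, any $w,w'\in\Delta_\ell$ satisfy

$$
x_k|\langle c^k,y-y'\rangle|\lesssim\eta\,\|G(u-u')\|,\qquad k=1,\dots,n. \tag{13}
$$

We claim that all minors of $G$ are $O(4^{q\alpha})$. Take a nonsingular $\rho\times\rho$ submatrix, with row set $K$ and column set $J$, and fix $s$. Delete the rows with $P_{i(k)}\notin Z_s$ and the columns with $P_i\notin F_s$. By Lemma 7(ii), what remains has rank at most $r(Z_s,F(Z_s))$. Each deletion lowers the rank by at most one, so

$$
\#\{k\in K\mid P_{i(k)}\notin Z_s\}+\#\{i\in J\mid P_i\notin F_s\}\geqslant\rho-r(Z_s,F(Z_s)).
$$

In the same way,

$$
\#\{k\in K\mid P_{i(k)}\notin F_s\}+\#\{i\in J\mid P_i\notin Z_s\}\geqslant\rho-r(F(Z_s),Z_s).
$$

Add these inequalities, sum over $s$, and use (5) and (6). This gives

$$
\sum_{k\in K}\ell_{i(k)}+\sum_{i\in J}\ell_i\geqslant q(2\rho-2\alpha).
$$

The minor is therefore $O(2^{2q\rho-q(2\rho-2\alpha)})=O(4^{q\alpha})$, as claimed.

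Let $\gamma_1,\gamma_2,\dots$ be the singular values of $G$. The set $G[0,1]^d$ can be divided into $O(\prod_i(1+\gamma_i))$ parts of any fixed small diameter. By the Cauchy–Binet formula and the claim, this number is $O(4^{q\alpha})$. For each part that contains the image of some $w'\in\Delta_\ell$, choose one such point and take $m=C^Ty'$. If the diameter is small enough, the left side of (13) is at most $\eta/2$ within each part. These points then serve the layer within $\Delta_\ell$, which proves (12). □

To find the logarithmic factor, put $Y_\varepsilon=\pi\{w\in W\mid f(w)\leqslant\varepsilon\}$. Let $\operatorname{Cov}(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $Y_\varepsilon$.

**Theorem 10.** *For every instance, $\operatorname{Cov}(\varepsilon)\asymp\varepsilon^{-\bar\alpha}\log^\mu(1/\varepsilon)$. For every spanning instance, $\nu(\varepsilon)\gtrsim\varepsilon^{-\bar\alpha}\log^\mu(1/\varepsilon)$.*

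*Proof. Upper bound.* On the fibre of $W$ over $y$, the function $f$ is affine, so it is minimized at a vertex $w$ of the fibre. The map $\pi$ is injective on the smallest face of $W$ containing $w$; otherwise $w$ would be interior to a segment in the fibre. By Lemma 6, it therefore suffices to treat one good simplex $\Delta$ on which $\pi$ is injective.

Apply Lemma 7 with $\eta=\varepsilon$. For admissible $\ell$, put $e_s=\dim Z_s+\dim F_s$. Injectivity gives $e_s\leqslant2\bar\alpha$. By (6), the number of balls needed for $\pi\Delta_\ell$ is at most a constant times

$$
\prod_{i=1}^d2^{2q-\ell_i}=\prod_{s=1}^q2^{e_s}=4^{q\bar\alpha}\prod_{s=1}^q2^{-(2\bar\alpha-e_s)}. \tag{14}
$$

The sequence $(Z_s,F_s)_{s\leqslant q}$ determines $\ell$. Since $Z_s$ increases and $F_s$ decreases, it consists of runs of equal pairs, and the list of distinct pairs has boundedly many possibilities. Fix this list and sum (14) over the run lengths.

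Each run with $e_s<2\bar\alpha$ contributes a convergent geometric series. In a run with $e_s=2\bar\alpha$, the piece $Z_s$ attains $\bar\alpha$. Different runs of this kind have different values of $\dim\pi Z_s$, so there are at most $\mu+1$ of them. Given the other lengths, their lengths have a fixed sum and can be chosen in at most $(q+1)^\mu$ ways. The total is $O(4^{q\bar\alpha}(q+1)^\mu)$, as required.

*Lower bounds.* Take a chain as in Definition 4, and put $\zeta_j=\dim\pi Z_j$. Fix $z\in Z_0$ and pass along the flag

$$
Z_0\subset\dots\subset Z_\mu\subseteq F(Z_\mu)\subset\dots\subset F(Z_0).
$$

At each member, choose new points $P_i$ in it so that $z$ and the points chosen so far project to an affine basis of its projection. We choose:

- $\zeta_0$ points in $Z_0$;
- $\zeta_j-\zeta_{j-1}\geqslant1$ points in each of $Z_j$ and $F(Z_{j-1})$, for $1\leqslant j\leqslant\mu$;
- $2\bar\alpha-2\zeta_\mu$ points in $F(Z_\mu)$.

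Their total number is $\phi=2\bar\alpha-\zeta_0\leqslant p$.

Choose scales $1=\rho_0>\rho_1>\dots>\rho_\mu>\rho_{\mu+1}=\sqrt\varepsilon$, where $\rho_1,\dots,\rho_\mu$ are powers of $2$. There are $\asymp\log^\mu(1/\varepsilon)$ choices. Put $\tau_i=\rho_j$ if $P_i$ was chosen at $Z_j$, and $\tau_i=\varepsilon/\rho_{j+1}$ if it was chosen at $F(Z_j)$. Consider the box of points

$$
w=z+\sum_it_i(P_i-z),\qquad\frac{\tau_i}{4p}<t_i\leqslant\frac{\tau_i}{2p}. \tag{15}
$$

These points lie in $W$, and $z$ has weight at least $\frac12$ in each.

Apply (4) to $w$. Terms involving $z$ vanish, as do terms with both points in $Z_\mu$. A term pairing $Z_j$ with $F(Z_l)$ vanishes if $j\leqslant l$, and otherwise is $O(\rho_j\varepsilon/\rho_{l+1})=O(\varepsilon)$. A term pairing two of the faces is $O(\varepsilon)$, since both scales are at most $\sqrt\varepsilon$. Thus $f(w)\lesssim\varepsilon$.

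Different choices of scales give boxes with disjoint projections. Each projection has $\phi$-dimensional volume

$$
\asymp\prod_i\tau_i=\varepsilon^{\zeta_\mu-\zeta_0}\varepsilon^{\bar\alpha-\zeta_\mu}=\varepsilon^{\phi-\bar\alpha}.
$$

Covering all of them by sets of diameter $O(\varepsilon)$ takes $\gtrsim\varepsilon^{-\bar\alpha}\log^\mu(1/\varepsilon)$ sets. Rescaling $\varepsilon$ by a constant gives the lower bound for $\operatorname{Cov}$.

Finally, $x_k\gtrsim1$ on the boxes (15) for all $k\in\operatorname{supp}\{z\}$. In the spanning case the corresponding columns span $\mathbb R^p$. By (3), the points of these boxes served by one $m$ then project to a set of diameter $O(\varepsilon)$. This gives the bound for $\nu$. □

**Theorem 11.** *Suppose that Algorithm A uses a shape-regular rule.*

*(i) For every instance, $T_A(\varepsilon)\lesssim\varepsilon^{-\bar\alpha}\log^\mu(1/\varepsilon)$ if $\bar\alpha>0$, and $T_A(\varepsilon)\lesssim\log(1/\varepsilon)$ if $\bar\alpha=0$.*

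*(ii) For every spanning instance with $\alpha>0$,*

$$
N(\varepsilon)\asymp T_A(\varepsilon)\asymp\varepsilon^{-\alpha}\log^\mu(1/\varepsilon).
$$

*Proof.* We use the standard packing argument [9, 10]. Choose $L\geqslant1$ with $\sum_kx_k\|c^k\|\leqslant L$ on $X$. If $S$ is bisected and $w$ is the computed solution of (2), then $\mathrm{LB}(S)\leqslant v$ and

$$
\mathrm{LB}(S)+\varepsilon<\mathrm{UB}\leqslant H(w)\leqslant\mathrm{LB}(S)+L\operatorname{diam}S .
$$

So $L\operatorname{diam}S>\varepsilon$, and $S$ meets $Y_{L\operatorname{diam}S}$.

Consider the bisected simplices with $\delta/2<L\operatorname{diam}S\leqslant\delta$. Their volumes are $\asymp\delta^p$. Since bisection halves volume, they belong to boundedly many generations, and within one generation their interiors are disjoint. All of them meet $Y_\delta$, so there are $O(\operatorname{Cov}(\delta))$ of them.

Sum over $\delta=2\varepsilon,4\varepsilon,\dots$ up to $2L\operatorname{diam}S^0$, and use Theorem 10. Since $\mu=0$ when $\bar\alpha=0$, this gives (i). Part (ii) follows from (i), Theorem 10, and $\nu\leqslant N\leqslant T_A$. □

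Next we show that Proposition 5 contains all the restrictions on the pair $(\bar\alpha,\mu)$.

**Theorem 12.** *Let $a\in\{0,\frac12,\dots,p\}$, and let $m$ be an integer with $0\leqslant m\leqslant\min\{a,p-a\}$. There is a spanning instance with $p$ products and $W=W^=$ such that $(\alpha,\mu)=(a,m)$. If $a\leqslant p-1$, all $2p$ factors can be taken positive on $X$, and the conclusion then also holds for $W^\leqslant$.*

*Proof.* Let $x=(t,u)\in X=[0,\delta]^p\times[1,2]^p$, and put

$$
g(t)=\sum_{j=1}^mt_{2j-1}t_{2j}+t_{2m+1}^2+\sum_{i=m+\lceil a\rceil+1}^pt_i,
$$

where the square is omitted if $a$ is an integer. The three parts use disjoint variables, and exactly $\lfloor a\rfloor-m$ variables do not occur.

Choose $t^0\ne0$ and an invertible matrix $Q$ with $-Qt^0=\mathbf 1=(1,\dots,1)^T$. Define the factors by

$$
Dx+d_0=Q(t-t^0),\qquad Cx+c_0=Q^{-T}\nabla g\Big(\frac{t+t^0}2\Big)+u-\mathbf 1 .
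$$

Since $g$ has degree at most two,

$$
h=g(t)-g(t^0)+\langle u-\mathbf 1,Q(t-t^0)\rangle .
$$

For small $\delta$ the second factors are positive. Hence $v=-g(t^0)$, and the minimizers are given by $u=\mathbf 1$ and $g(t)=0$. The columns of $C$ belonging to $u$ are the unit vectors, so the instance is spanning.

On an optimal piece $Z$, the squared variable and the linear variables vanish. By convexity, at least one variable of each product vanishes identically. Suppose that the other variable is not identically zero in exactly $j$ products. Then $F(Z)$ is given by $u=\mathbf 1$, the vanishing of the linear variables, and the vanishing of the partners of those $j$ variables. Thus

$$
\dim\pi Z\leqslant\lfloor a\rfloor-m+j,\qquad\dim\pi F(Z)=m+\lceil a\rceil-j .
$$

Nested coordinate faces give equality for $j=0,\dots,m$. Hence $\alpha=\bar\alpha=a$ and $\mu=m$.

If $a\leqslant p-1$, then $g$ has a product term or a linear term, so we can choose $t^0$ with $g(t^0)<0$. Put $\gamma=\nabla g(t^0/2)$. Then $\langle\gamma,-t^0\rangle=v>0$. Choose $Q$ to map $-t^0$ to $\mathbf 1$ and $\gamma^\perp$ onto $\mathbf 1^\perp$. Then $Q^{-T}\gamma=(v/p)\mathbf 1$, so the first factors are also positive for small $\delta$.

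Finally, $H=h(x)+\langle Cx+c_0,y-Dx-d_0\rangle$. With positive first factors, all optimal pieces $Z$ of $W^\leqslant$ and their faces $F(Z)$ therefore lie in $W^=$. The exponents are unchanged. □

**Corollary 13.** *Let $p\geqslant2$. With a shape-regular rule, every instance satisfies*

$$
T_A(\varepsilon)\lesssim
\begin{cases}
\varepsilon^{1-p}\log(1/\varepsilon),&v>0,\\
\varepsilon^{1/2-p},&v<0,\\
\varepsilon^{-p},&v=0.
\end{cases}
$$

*In each case, some instance has $N(\varepsilon)$ of the stated order.*

*Proof.* The upper bounds follow from Proposition 5 and Theorem 11(i). For sharpness, apply Theorems 11(ii) and 12 with $(a,m)=(p-1,1)$, $(p-\frac12,0)$, and $(p,0)$. In the first case use positive factors. In the other two take $t^0=-\mathbf 1$, which gives $v=-1$ and $v=0$. □

For analytic functions, the theory of Laplace integrals gives sublevel volumes with rational exponents and integer logarithmic powers [21]. For quadratics on polytopes we obtain a more precise statement.

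**Corollary 14.** *For every polynomial $g$ of degree at most two and every full-dimensional polytope $X\subset\mathbb R^p$, there are $a\in\{0,\frac12,\dots,p\}$ and an integer $0\leqslant m\leqslant\min\{a,p-a\}$ such that*

$$
\operatorname{vol}\{x\in X\mid g(x)\leqslant\min\nolimits_Xg+\varepsilon\}\asymp\varepsilon^{p-a}\log^m(1/\varepsilon).
$$

*Proof.* Translate $X$ into the nonnegative orthant, write $g(x)-g(0)=\langle Cx+c_0,x\rangle$, and take $W=W^=$. The set in question is $Y_\varepsilon$, and Theorem 10 gives the upper bound. For the lower bound, let $y$ run over a maximal $\varepsilon$-separated subset of $Y_\varepsilon$. The sets $(1-\varepsilon)y+\varepsilon X$ number at least $\operatorname{Cov}(\varepsilon)$, have bounded overlap, and lie in $Y_{O(\varepsilon)}$. □

## 5. Examples

*Example 15.* Take Example 13 of [2], with $W=W^=$. Expanding its objective gives

$$
h-v=\tfrac45(5-x_1)(4x_1+5x_2-10)+\tfrac{41}5\big(x_1-\tfrac{255}{164}\big)^2,
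$$

where $x_1\leqslant4$ and $4x_1+5x_2\geqslant10$ on $X$. The unique minimizer is $(\frac{255}{164},\frac{31}{41})$, and $F(Z)$ corresponds to the edge $4x_1+5x_2=10$. Both $C$ and $D$ are invertible, so the instance is spanning with $(\alpha,\mu)=(\frac12,0)$. Longest-edge bisection takes $\asymp\varepsilon^{-1/2}$ iterations.

*Example 16.* On $X=[1,\frac32]^2$, let

$$
h=x_2\cdot x_1+(2-x_1)(2-x_2)=2+2(x_1-1)(x_2-1).
$$

All four factors are positive, and $C$ and $D$ are invertible. For the corner $(1,1)$, the dimensions of $\pi Z$ and $\pi F(Z)$ are $0$ and $2$. For either edge through that corner, they are $1$ and $1$. So $(\alpha,\mu)=(1,1)$. The algorithm of [2], with longest-edge bisection, takes $\asymp\varepsilon^{-1}\log(1/\varepsilon)$ iterations, and no choice of simplices gives a smaller order.

*Example 17.* For $p\geqslant2$, let

$$
h=(u_1-1)(t_1+1)+\sum_{i=2}^pu_i(t_i+1),
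$$

with $u_1\in[1,2]$ and all other variables in $[0,1]$. The optimal set is the face $u=(1,0,\dots,0)$, so $\alpha=1$ and $\bar\alpha=p$. Algorithm B takes $\varepsilon^{-1}$ iterations, up to logarithms.

Every final leaf $S$ of Algorithm A satisfies $y_1-\min_{s\in S}s_1\leqslant\varepsilon$ on $S\cap[1,2]^p$. If $S$ meets $[\frac54,\frac74]^p$, then $S\cap[1,2]^p$ contains a homothetic copy of $S$ with a fixed ratio. Thus $S$ has width $O(\varepsilon)$, and under a shape-regular rule it has diameter $O(\varepsilon)$. Such a rule therefore takes $\asymp\varepsilon^{-p}$ iterations, so the spanning condition in Theorem 11(ii) cannot be omitted.

*Example 18.* Let $h=(u+1-\lambda)(t+1)$, with $t\in[0,1]$, $u=\lambda>0$, and $W=W^=$. The instance is spanning and $\alpha=0$. For $[s,s']\subseteq[1,2]$, the bound (2) equals $s$ if $\lambda=1$ and $2s-s'$ if $\lambda=2$. Hence $N(\varepsilon)=1$ in the first case and $N(\varepsilon)\asymp\log(1/\varepsilon)$ in the second. The condition $\alpha>0$ in Theorem 11(ii) is therefore also needed.

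## 6. Conclusion

The simplicial duality bound has a half-integer convergence exponent on every linear multiplicative program. The exponent is determined by convex sets of minimizers and their associated faces, and a polyhedral branching rule attains it up to logarithms. For spanning instances with positive exponent, the list of exact rates is complete, and shape-regular bisection is optimal up to a constant factor.

Two questions are not settled here. One is the exact logarithmic factor for instances that are not spanning or have $\alpha=0$. The other is the rate of longest-edge bisection for $p\geqslant3$, to which our lower bounds apply but our upper bounds need not.
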